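# A Short Convexity Proof of the Local Convergence Rates in Generalized Factor Models With Mixed Types

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Generalized factor models summarize many variables of mixed types by a few latent factors. Liu, Lin, Zheng, and Liu (2023) gave pointwise and uniform convergence rates for a two-step estimator of the factors and loadings. In this article, we derive these rates from one elementary inequality for the minimizer of a strongly convex function. The factors may be unbounded, and no logarithm is lost. The proof needs no inversion of the full Hessian, no leave-one-out construction, and no random matrix theory. The results concern the root of the first-step equations near the true value. We prove that this root exists and is unique in the range $n^{1/\tau}\lesssim p\le\exp(n^\alpha)$, $\alpha<1$, for which the uniform rates were stated. We show that the published Hessian condition can never hold, and impose it only on the diagonal blocks. We also add an eigenvalue gap and a sign margin, neither of which can be dropped, and an envelope condition on the links, which is automatic for normal, binomial, and Poisson variables and for bounded factors.

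**KEYWORDS** Convergence rate; Generalized factor model; Mixed type of data; Strong convexity; Uniform consistency

## 1. Introduction

Large datasets often record continuous, binary, and count variables on the same individuals, and factor models are a standard way to compress them. For continuous variables, principal components give the estimators in closed form, and the theory of Bai and Ng (2002) and Bai (2003) starts from that formula. Liu, Lin, Zheng, and Liu (2023), hereafter LLZL, treated mixed types, where no formula is available. Their main results, Theorems 1 and 2, give pointwise and uniform rates for the factors and loadings. They describe their proof as a block decomposition of the Hessian matrix, whose dimension grows with both the sample size $n$ and the number of variables $p$.

Several other routes to such rates are known. Following Fernández-Val and Weidner (2016), Chen, Fernández-Val, and Weidner (2021) and Wang (2022) removed the singularity of the Hessian by a penalty and expanded the estimator through the inverse of the penalized Hessian. Cui and Xu (2026a) obtained uniform bounds on a bounded parameter set from sharp concentration results for the Hessian. Cui and Xu (2026b) and Huang and Gu (2026) analyzed gradient descent with leave-one-out sequences. Chen and Li (2022) passed from an average error bound to an entrywise one through row-by-row regressions. Their idea is the closest to ours, but their bound concerns the matrix of natural parameters and carries a factor $\ln^2(np)$.

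In this article, we base the proof on a single fact. If $y^*$ minimizes a $c$-strongly convex differentiable function $\varphi$ over a convex set, then for every $y$ in that set,
$$c\|y-y^*\|^2\le\langle\nabla\varphi(y)-\nabla\varphi(y^*),y-y^*\rangle\le\langle\nabla\varphi(y),y-y^*\rangle,$$
and therefore
$$\|y^*-y\|\le\|\nabla\varphi(y)\|/c. \tag{1}$$
We apply (1) to a penalized likelihood, first in all parameters together and then in one factor or loading vector at a time. This bounds each block of the distance from the estimator to *any* nearby point by the scores at that point. Choosing the true value gives the pointwise rates. Choosing the true value plus its first-order correction gives the uniform rates and a linear expansion. Probability is thus needed only at two explicit points, where it reduces to bounds for sums of independent variables.

The ingredients have precedents. The penalty comes from the panel data papers above, and the passage from average to individual errors from Bai and Ng (2002) and Chen and Li (2022). Spokoiny (2025) used coordinatewise optimization for sup-norm bounds. Lei, Bickel, and El Karoui (2018) used (1) at an approximate root. Our contribution is to combine these into one comparison lemma that replaces the analysis of the inverse Hessian. We use no lemma of LLZL and have not consulted their supplementary proofs.

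The hypotheses need one repair. Condition (C4) of LLZL is never satisfied, so their theorems, read literally, are vacuous. We make no use of this. We assume instead the weaker block condition through which LLZL themselves interpret (C4), together with two further conditions discussed in Section 3. As with (C4), the analysis is local to the true value.

The rest of the article proceeds as follows. Section 2 recalls the model and the estimator. Section 3 gives the conditions and results, and Section 4 discusses their scope. Complete proofs are in the Supplementary Materials at the end.

## 2. Model and Estimation

### 2.1. Model

Let $h_i\in\mathbb R^q$, $i\le n$, be the factors, with $q$ fixed, and let $\gamma_j=(\mu_j,b_j^T)^T$, $j\le p$, hold the intercepts and loadings. Put $\kappa_i=(1,h_i^T)^T$ and $\eta_{ij}=\gamma_j^T\kappa_i$. The matrices $H$, $B$, and $\Upsilon$ have rows $h_i^T$, $b_j^T$, and $\gamma_j^T$, and $\theta=(H,\Upsilon)$. A subscript 0 marks true values, and $\Upsilon_0$ is nonrandom. Given $H_0$, the observations $x_{ij}$ are independent with densities
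$$\exp[\{x\eta_{ij0}-\nu_j(\eta_{ij0})\}/c_j+\phi_j(x,c_j)].$$
The scales $c_j$ are known. The functions $\nu_j$ come from a fixed finite list and are smooth on $\mathbb R$, and $m_j=\nu_j'$ has $m_j'>0$. The parameters are normalized by

- (A1) $\sum_i h_i=0$ and $H^TH/n=I_q$;
- (A2) $B^TB$ is diagonal, with its diagonal in decreasing order;
- (A3) each column of $B$ has a positive first nonzero entry.

### 2.2. Estimation

The first step of LLZL fits the factors from the variables of one type, indexed by $j\le p_1$. We write $\sum_j'$ for a sum over these variables. Let $a_{ij}=\{x_{ij}-m_j(\eta_{ij})\}/c_j$ and $w_{ij}=m_j'(\eta_{ij})/c_j$, and define the scores and information matrices
$$S_i=\frac1p{\sum_j}'a_{ij}b_j,\qquad A_i=\frac1p{\sum_j}'w_{ij}b_jb_j^T,$$
$$T_j=\frac1n\sum_i a_{ij}\kappa_i,\qquad D_j=\frac1n\sum_i w_{ij}\kappa_i\kappa_i^T.$$
The versions of $S_i$ and $A_i$ summed over all $j\le p$ are $S_i^+$ and $A_i^+$. The fixed points of the alternating regressions in the first step solve
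$$S_i(\theta)=0\quad(i\le n),\qquad T_j(\theta)=0\quad(j\le p). \tag{2}$$
A *root* is a solution of (2) that satisfies (A1)–(A3). From a root $\tilde\theta$, the second step computes
$$\hat h_i=\tilde h_i+A_i^+(\tilde\theta)^{-1}S_i^+(\tilde\theta),\qquad \hat\gamma_j=\tilde\gamma_j+D_j(\tilde\theta)^{-1}T_j(\tilde\theta)=\tilde\gamma_j. \tag{3}$$

Equations (2) have roots far from the truth even for normal data, where any $q$ principal components supply one. We therefore work in the neighborhoods
$$\mathcal N(\rho)=\{\theta:\ \|h_i-h_{i0}\|\le\rho\|\kappa_{i0}\|,\ \|\gamma_j-\gamma_{j0}\|\le\rho\ \text{ for all }i,j\}.$$

## 3. Asymptotical Theory

Let $n,p\to\infty$, $C_{np}=\min(\sqrt n,\sqrt p)$, and $e_{ij}=a_{ij}(\theta_0)$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. Condition (C4) of LLZL asks that minus the Jacobian of $(S_1,\dots,S_n,T_1,\dots,T_p)$ have its eigenvalues bounded below by a positive constant near $\theta_0$.

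**Proposition 1.** *For every dataset and every $\theta$, this matrix has a real eigenvalue that is at most zero.*

We keep the following conditions of LLZL, with their numbering.

- **(C1)** *Identification:* $\theta_0$ satisfies (A1)–(A3).
- **(C2)** *Factors and loadings:* $\max_j\|\gamma_{j0}\|\le M$, and each coordinate of $h_{i0}$ satisfies $P(|h_{il0}|>t)\le\exp\{-(t/s_1)^{r_1}\}$ for some $r_1,s_1>0$.
- **(C3.2)** *Tails:* $P(|e_{ij}|>t)\le\exp\{-(t/s_2)^{r_2}\}$ for some $r_2,s_2>0$.
- **(C6)** *Scales:* $\inf_jc_j>0$.

Their (C3.1) is not needed. The remaining conditions are as follows.

- **(C1′)** *Separation:* the gaps between the diagonal entries of $B_0^TB_0/p$, and the entries of the first row of $B_0$, are bounded below by a positive constant.
- **(C4′)** *Diagonal blocks:* for each $\epsilon>0$ there are $\lambda,M_1>0$ such that, with probability at least $1-\epsilon$, we have $A_i(H_0,\Upsilon)\succeq\lambda I$ and $D_j(H_0,\Upsilon)\succeq\lambda I$ for all $i,j$ and all $\Upsilon$ with $\max_j\|\gamma_j-\gamma_{j0}\|\le M_1$.
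- **(C5′)** *Envelope:* let $\zeta_n=(\ln n)^{-\sigma}$ for some $\sigma\ge0$. There are variables $L_i$, determined by $H_0$ and with each moment uniformly bounded, such that with probability tending to one, $m_j'(\eta)+|m_j''(\eta)|\le L_i$ for all $i,j$ and all $\eta$ with $|\eta-\eta_{ij0}|\le\zeta_n\|\kappa_{i0}\|$.

The uniform results use the range of dimensions in Remark 4 of LLZL.

- **(C7)** *Growth:* $n^{1/\tau}=O(p)$ and $\ln p=O(n^\alpha)$ for some $\tau\ge4$ and $\alpha<1$.

Condition (C4′) keeps only the diagonal blocks of the matrix in (C4). It holds, for example, when the $c_j$ are bounded, $p^{-1}\sum_j'b_{j0}b_{j0}^T$ has eigenvalues bounded away from zero, and either the first-step variables are normal or the factors are bounded.

Condition (C1′) makes (A2) and (A3) uniform in $n$ and $p$, and neither part can be dropped. Take normal data with unit variance and $q=1$, with $b_{10}=1/n$ and all other loadings equal to 1. Reversing the signs of $H_0$ and of those other loadings preserves (A1)–(A3), and moves the mean matrix by only $2/\sqrt n$ in Frobenius norm. The two laws merge in total variation, so no estimator is consistent under both. For the gap, take orthogonal sign vectors $\beta_1,\beta_2$ with first entries 1, and compare $B_0=((1+\frac1{np})\beta_1,\beta_2)$ with $((1+\frac1{np})\beta_2,\beta_1)$, swapping the columns of $H_0$.

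Condition (C5′) is a uniform version of the continuity of $m_j''$ required in (C5) of LLZL. It adds nothing for the families they consider.

**Proposition 2.** *Condition (C5′) follows from (C2) and (C3.2) if the factors are bounded, or if every variable is normal, binomial, or Poisson. One can take $\zeta_n=1$, except possibly when there are Poisson variables, the factors are unbounded, and $r_1\le1$.*

From now on, **assume (C1), (C1′), (C2), (C3.2), (C4′), (C5′), and (C6).** Call $\tilde\theta$ a *local root* if, for every $c>0$, it is a root in $\mathcal N(c\zeta_n)$ with probability tending to one.

**Proposition 3** (Uniqueness and existence). *For each $\epsilon>0$ there is $c>0$ such that, for large $n$ and $p$, the set $\mathcal N(c\zeta_n)$ contains at most one root with probability at least $1-\epsilon$. Under (C7), a local root exists.*

In the theorems, $\hat h_i$ and $\hat\gamma_j$ are computed by (3) from a local root.

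**Theorem 1** (Rates for the factors). *For each $i$, $\|\hat h_i-h_{i0}\|=O_p(C_{np}^{-1})$. Under (C7), $\max_i\|\hat h_i-h_{i0}\|=O_p\{n^{1/k}(p^{-1/2}+n^{-1})\}$ for every $k\geq 1$. In particular,*
$$\max_i\|\hat h_i-h_{i0}\|^2=O_p(n^{-1}+p^{-1}n^{1/\tau}).$$

**Theorem 2** (Rates for the loadings). *For each $j$, $\|\hat\gamma_j-\gamma_{j0}\|=O_p(C_{np}^{-1})$. Under (C7),*
$$\max_j\|\hat\gamma_j-\gamma_{j0}\|^2=O_p(p^{-1}+n^{-1}\ln p).$$

These contain all four bounds in Theorems 1 and 2 of LLZL, and the uniform bound for the factors is slightly sharper. The same proof gives an expansion.

**Theorem 3** (Linear expansion). *Under (C7), for each $j$,*
$$\hat\gamma_j-\gamma_{j0}=D_j(\theta_0)^{-1}T_j(\theta_0)+O_p(C_{np}^{-2}).$$
*If also $\sqrt n/p\to0$, then $\sqrt n\,D_j(\theta_0)^{1/2}(\hat\gamma_j-\gamma_{j0})\to N(0,I_{q+1})$ in distribution.*

When $D_j(\theta_0)$ converges in probability to their matrix $\Gamma_j$, this is Theorem 3 of LLZL within the range (C7).

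*Remark 1.* The pointwise bounds put no restriction on the relative size of $n$ and $p$, provided that a local root exists. Existence does need a restriction. If the variables are binary, the factors are bounded, and $\ln p/n\to\infty$, then with probability tending to one some column of the data is identically zero, and (2) has no solution.

## 4. Discussion

In this article, we obtained the rates of LLZL by bounding the distance to the estimator, block by block, in terms of the scores at a comparison point. Convexity also yields existence and uniqueness, so no preliminary consistency proof is needed.

Two limitations remain. We do not prove that the alternating algorithm reaches the local root from its principal component start. Huang and Gu (2026) give a guarantee of this kind for a different algorithm. Also, (C4′) can fail when the first step uses binary variables and the factors are unbounded. The selection of the number of factors, Theorem 4 of LLZL, is a separate question that we do not treat.

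## Supplementary Materials

### S.1. Preliminaries

Write $\delta=C_{np}^{-1}$ and $J=(0,I_q)$, so that $b_j=J\gamma_j$. Let $\operatorname{rms}_i y_i=(n^{-1}\sum_i\|y_i\|^2)^{1/2}$, and define $\operatorname{rms}_j$ likewise over $j\le p$. Put $\bar e_{i\cdot}=\operatorname{rms}_je_{ij}$ and $\bar e_{\cdot j}=\operatorname{rms}_ie_{ij}$.

Enlarge $L_i$ so that $L_i\ge\|\kappa_{i0}\|\ge1$, and fix $\epsilon\in(0,1/2)$. For large $n$ and $p$, there is an event determined by $H_0$, of probability at least $1-\epsilon$, on which the inequalities in (C4′) and (C5′) hold and $n^{-1}\sum_iL_i^4\le C$. Throughout Sections S.1–S.4 we condition on this event, which suffices because $\epsilon$ is arbitrary. Given $H_0$, the $e_{ij}$ remain independent and centered, with variances $w_{ij0}$. The positive constants $c,C$ may depend on $\epsilon$, but not on $n,p,i,j$ or on the radius $\rho$ below.

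**Moments.** Write $Y=O_m(t)$ if $\mathrm E\|Y\|^k\le C_kt^k$ for every $k$, uniformly in all indices. Such a bound holds *on an event* if it holds after multiplying $Y$ by the indicator of that event. Both $e_{ij}$ and $L_i$ are $O_m(1)$. By the Hölder and Minkowski inequalities, these bounds multiply and pass to averages and root mean squares. By a union bound, the maximum of $n$ such variables is $O_p(n^{1/k}t)$ for every $k$.

The Marcinkiewicz–Zygmund (1937) inequality states that $\mathrm E|\sum Y_l|^k\le C_k\mathrm E(\sum Y_l^2)^{k/2}$ for independent centered variables and $k\ge2$. Hence, if $Y_1,\dots,Y_N$ are $O_m(t)$ and independent given $H_0$,
$$N^{-1}\sum_l\{Y_l-\mathrm E(Y_l\mid H_0)\}=O_m(tN^{-1/2}). \tag{S1}$$

**Derivatives.** Let $\mathcal N=\mathcal N(\rho)$ with $\rho=\rho_0\zeta_n$, where $\rho_0$ is a sufficiently small constant. On $\mathcal N$ we have $|\eta_{ij}-\eta_{ij0}|\le C\rho\|\kappa_{i0}\|$, so (C5′) applies. The matrix $F_{ij}=a_{ij}J-w_{ij}b_j\kappa_i^T$ is the derivative of $a_{ij}b_j$ in $\gamma_j$, and $F_{ij}^T$ is the derivative of $a_{ij}\kappa_i$ in $h_i$. On $\mathcal N$,
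$$w_{ij}\le CL_i,\qquad|a_{ij}-e_{ij}|\le C\rho L_i^2,\qquad\|F_{ij}\|\le|e_{ij}|+CL_i^2. \tag{S2}$$

**Invariance.** Let $g$ be an invertible matrix of order $q+1$ with first row $(1,0,\dots,0)$. Define $g\theta$ by $\kappa_i\mapsto g\kappa_i$ and $\gamma_j\mapsto g^{-T}\gamma_j$. These points form the *orbit* of $\theta$. The map preserves every $\eta_{ij}$ and the solution set of (2). If $\theta\in\mathcal N$ and $\|g-I\|\le1/2$, it moves $h_i$ by at most $C\|g-I\|\|\kappa_{i0}\|$ and $\gamma_j$ by at most $C\|g-I\|$.

### S.2. Convexity and Comparison

Define
$$\ell_1(\theta)=\sum_i{\sum_j}'\frac{x_{ij}\eta_{ij}-\nu_j(\eta_{ij})}{c_j},\qquad G(\theta)=\frac1p{\sum_j}'b_{j0}(\gamma_j-\gamma_{j0})^T,$$
$$\Phi(\theta)=-\frac{\ell_1(\theta)}{np}+\frac12\|G(\theta)\|_F^2.$$
The function $\Phi$ depends only on $H$ and $\gamma_1,\dots,\gamma_{p_1}$. For increments $(u,v)$ of these variables we use the norm $\|(u,v)\|_*^2=n^{-1}\sum_i\|u_i\|^2+p^{-1}\sum_j'\|v_j\|^2$.

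**Lemma 1.** *On $\mathcal N$, the matrices $A_i$, $D_j$, and $p^{-1}\sum_j'b_jb_j^T$ are all $\succeq cI$. With probability tending to one, $\Phi$ is $c$-strongly convex on $\mathcal N$ for the norm $\|\cdot\|_*$.*

*Proof.* Fix $\theta\in\mathcal N$ and $i$. The matrix $g=I+(\kappa_{i0}-\kappa_i)\kappa_i^T/\|\kappa_i\|^2$ sends $\kappa_i$ to $\kappa_{i0}$, and $\|g-I\|\le2\rho$. Since $A_i$ depends only on $h_i$ and $\Upsilon$, (C4′) gives $A_i(g\theta)\succeq\lambda I$. With $R$ the lower right block of $g$, we get $A_i(\theta)=R^TA_i(g\theta)R\succeq cI$.

Let $\mathcal I=\{i:\|\kappa_{i0}\|\le R_0\}$ for a large constant $R_0$. By (A1) and $n^{-1}\sum_i\|\kappa_{i0}\|^4\le C$, we have $n^{-1}\sum_{i\in\mathcal I}\kappa_i\kappa_i^T\succeq I/2$ on $\mathcal N$. The first diagonal entry of $D_j(\theta_0)\succeq\lambda I$ gives $c_j\le C$. For $i\in\mathcal I$ the $\eta_{ij}$ are bounded, so $c\le w_{ij}\le C$. This proves $D_j\succeq cI$. Combined with $A_i\succeq cI$ for one $i\in\mathcal I$, it also proves $p^{-1}\sum_j'b_jb_j^T\succeq cI$.

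For the rest of this proof, $B$, $B_0$, and $V$ have rows $b_j^T$, $b_{j0}^T$, and $v_j^T$ for $j\le p_1$ only. The second derivative of $\Phi$ in the direction $(u,v)$ is
$$Q-\frac2{np}\sum_i{\sum_j}'a_{ij}u_i^TJv_j,\tag{S3}$$
where
$$Q=\frac1{np}\sum_i{\sum_j}'w_{ij}(b_j^Tu_i+\kappa_i^Tv_j)^2+\|p^{-1}B_0^TV\|_F^2.$$

Let $\Pi$ project onto the column space of $B$. Then $\|Bu_i+V\kappa_i\|\ge\|(I-\Pi)V\kappa_i\|$, and summing the squares over $i\in\mathcal I$ gives $p^{-1}\|(I-\Pi)V\|_F^2\le CQ$. Also
$$p^{-1}\|\Pi V\|_F^2\le C\|p^{-1}B^TV\|_F^2\le CQ+C\rho^2p^{-1}\|V\|_F^2.$$
For small $\rho_0$ these give $p^{-1}\|V\|_F^2\le CQ$. Next, by (S2),
$$\frac cn\sum_i\|u_i\|^2\le\frac1n\sum_iu_i^TA_iu_i\le2Q+\frac2{np}\sum_i{\sum_j}'w_{ij}(\kappa_i^Tv_j)^2\le CQ.$$
Thus $Q\ge c\|(u,v)\|_*^2$.

Let $\mathbf e=(e_{ij})$. By (S2), the second term of (S3) is at most $\{(np)^{-1/2}\|\mathbf e\|+C\rho\}\|(u,v)\|_*^2$ in absolute value. The product $e_{ij}e_{i'j}e_{ij'}e_{i'j'}$ has mean zero unless $i=i'$ or $j=j'$, so
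$$\mathrm E\|\mathbf e\|^4\le\mathrm E\|\mathbf e\mathbf e^T\|_F^2\le Cnp(n+p).$$
Hence $(np)^{-1/2}\|\mathbf e\|\to0$ in probability, and the lemma follows. ∎

All later statements about $\theta^*$ are on the event of Lemma 1. Let $(H^*,\gamma_1^*,\dots,\gamma_{p_1}^*)$ minimize $\Phi$ over $\mathcal N$. For $j>p_1$, let $\gamma_j^*$ maximize the likelihood of column $j$, with $H=H^*$, over $\|\gamma_j-\gamma_{j0}\|\le\rho$. This defines $\theta^*\in\mathcal N$. Put
$$\Delta(\theta)=\operatorname{rms}_iS_i(\theta)+\operatorname{rms}_jT_j(\theta)+\|G(\theta)\|_F.$$

**Lemma 2** (Comparison). *For every $\theta\in\mathcal N$, we have $\operatorname{rms}_i(h_i^*-h_i)\le C\Delta(\theta)$, and*
$$\|h_i^*-h_i\|\le C\{\|S_i(\theta)\|+(\bar e_{i\cdot}+L_i^2)\Delta(\theta)\}, \tag{S4}$$
$$\|\gamma_j^*-\gamma_j\|\le C\{\|T_j(\theta)\|+\Delta(\theta)+\bar e_{\cdot j}\operatorname{rms}_i(h_i^*-h_i)\}. \tag{S5}$$

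*Proof.* For the norm $\|\cdot\|_*$, the gradient of $\Phi$ has blocks $-S_i$ and $-T_j+G^Tb_{j0}$. So (1) gives $\|\theta^*-\theta\|_*\le C\Delta(\theta)$.

The set $\mathcal N$ is a product of balls, so $h_i^*$ minimizes $n\Phi$ over its own ball when the other blocks are held at $\theta^*$. This function has Hessian $A_i\succeq cI$, and (1) gives $\|h_i^*-h_i\|\le C\|S_i(h_i,\Upsilon^*)\|$. By (S2) and the Cauchy–Schwarz inequality,
$$\|S_i(h_i,\Upsilon^*)-S_i(\theta)\|\le(\bar e_{i\cdot}+CL_i^2)\|\theta^*-\theta\|_*.$$
This proves (S4).

In the same way, $D_j\succeq cI$ gives $\|\gamma_j^*-\gamma_j\|\le C\|T_j(H^*,\gamma_j)\|+C\Delta(\theta)$. The last term accounts for the penalty when $j\le p_1$: replacing any of the $\gamma_l$ by $\gamma_l^*$ changes $G$ by at most $C\|\theta^*-\theta\|_*$. Finally,
$$\|T_j(H^*,\gamma_j)-T_j(\theta)\|\le(\bar e_{\cdot j}+C)\operatorname{rms}_i(h_i^*-h_i),$$
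which proves (S5). ∎

The next lemma removes the penalty and restores the normalization. Put
$$d(\theta)=\Big\|n^{-1}\sum_i\kappa_i\kappa_i^T-I\Big\|+p^{-1}\|B^TB-B_0^TB_0\|.$$

**Lemma 3.** *The orbit of $\theta^*$ has exactly one point $\bar\theta$ satisfying (A1)–(A3), and $\bar\theta=g\theta^*$ with $\|g-I\|\le Cd(\theta^*)$. Every root in $\mathcal N(c\rho)$ equals $\bar\theta$. If $\theta^*$ is interior to $\mathcal N$, then $\bar\theta$ is a root.*

*Proof.* Write $d=d(\theta^*)\le C\rho$. Centering $H^*$ and multiplying by the inverse square root of its covariance matrix achieves (A1), through a matrix within $Cd$ of $I$. The new $B^TB/p$ is within $Cd$ of the diagonal matrix $B_0^TB_0/p$, so its ordered eigenvalues are within $Cd$ of that diagonal. By the gap in (C1′), the eigenvalue equation bounds all but the $k$th coordinate of the $k$th unit eigenvector by $Cd$. Hence an orthogonal matrix within $Cd$ of $I$ achieves (A2). The first row of $B$ stays positive by (C1′), which gives (A3). For uniqueness, (A1) leaves only an orthogonal matrix free, (A2) and the distinct eigenvalues leave only signs, and (A3) fixes these.

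For $\theta\in\mathcal N$, the matrix $W=p^{-1}\sum_j'b_{j0}b_j^T$ has a bounded inverse, by Lemma 1. For $0\le t\le1$, define $g_t^{-1}=I-tJ^TW^{-1}G(\theta)$. Then
$$G(g_t\theta)=(1-t)G(\theta),\qquad\ell_1(g_t\theta)=\ell_1(\theta),\qquad\|g_t-I\|\le Ct\|G(\theta)\|.$$
If $\theta$ is a root in $\mathcal N(c\rho)$, then $g_1\theta$ lies in $\mathcal N$, solves (2), and has $G=0$. Lemma 2 gives $g_1\theta=\theta^*$, so $\theta=\bar\theta$.

If $\theta^*$ is interior, then $G(\theta^*)=0$, since otherwise a small $t$ would decrease $\Phi$. The first-order conditions for $\theta^*$ are then exactly (2). ∎

### S.3. An Approximate Root

At the true value, $G$ and $d$ vanish, and (S1) gives $S_i,S_i^+=O_m(p^{-1/2})$ and $T_j=O_m(n^{-1/2})$. A more accurate comparison point $\theta^\circ$ has blocks $h_{i0}+u_i$ and $\gamma_{j0}+v_j$, where now
$$u_i=A_i(\theta_0)^{-1}S_i(\theta_0)=O_m(p^{-1/2}),\qquad v_j=D_j(\theta_0)^{-1}T_j(\theta_0)=O_m(n^{-1/2}).$$
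Given $H_0$, the vector $u_i$ depends only on row $i$ of the data, and $v_j$ only on column $j$. Both are centered.

**Lemma 4.** *Assume (C7), and let $\xi=(\ln p/n)^{1/2}$. Then*
$$\max_j\|T_j(\theta_0)\|+n^{-1}\max_{i,j}|e_{ij}|=O_p(\xi). \tag{S6}$$
*With probability tending to one, $\theta^\circ\in\mathcal N$. On this event, the values of $S_i$, $T_j$, $G$, and $d$ at $\theta^\circ$ are $O_m(\delta^2)$, and $S_i^+(\theta^\circ)=O_m(p^{-1/2}+\delta^2)$.*

*Proof.* Let $y_1,\dots,y_n$ be determined by $H_0$, with $|y_i|\le\|\kappa_{i0}\|$. For large $n$ we have $\xi\le\zeta_n$, so the exponential family form and (C5′) give
$$\ln\mathrm E\big(e^{\xi\sum_iy_ie_{ij}}\mid H_0\big)=\sum_i\frac{\nu_j(\eta_{ij0}+\xi y_i)-\nu_j(\eta_{ij0})-\xi y_im_j(\eta_{ij0})}{c_j}\le C\xi^2\sum_iL_i^3\le C\ln p.$$
Hence $P(|n^{-1}\sum_iy_ie_{ij}|>x\xi)\le2p^{C-x}$. Take for $(y_i)$ each coordinate of $(\kappa_{i0})$ and each of the $n$ standard basis vectors. Since $n=O(p^\tau)$, a union bound proves (S6). Consequently $\max_j\|v_j\|=O_p(\xi)$, while $\max_i\|u_i\|=O_p(n^{1/k}p^{-1/2})$ for every $k$. Both are $o_p(\rho)$ by (C7).

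On $\mathcal N$, the second derivatives of $a_{ij}b_j$ and $a_{ij}\kappa_i$ in $(h_i,\gamma_j)$ are bounded by $CL_i^4$. So when $\theta^\circ\in\mathcal N$, Taylor's formula gives
$$S_i(\theta^\circ)=\{S_i(\theta_0)-A_i(\theta_0)u_i\}+p^{-1}{\sum_j}'F_{ij0}v_j+O_m(\delta^2),$$
$$T_j(\theta^\circ)=\{T_j(\theta_0)-D_j(\theta_0)v_j\}+n^{-1}\sum_iF_{ij0}^Tu_i+O_m(\delta^2).$$
The braces vanish. For fixed $i$, the terms $F_{ij0}v_j$ are $O_m(n^{-1/2})$ and independent given $H_0$. Their conditional means are $n^{-1}w_{ij0}JD_j(\theta_0)^{-1}\kappa_{i0}=O_m(n^{-1})$. By (S1), the first sum is $O_m\{(np)^{-1/2}+n^{-1}\}=O_m(\delta^2)$.

Likewise, for fixed $j$, the terms $F_{ij0}^Tu_i$ are $O_m(p^{-1/2})$ and conditionally independent, with conditional means $p^{-1}w_{ij0}J^TA_i(\theta_0)^{-1}b_{j0}1\{j\le p_1\}=O_m(p^{-1})$. So the second sum is also $O_m(\delta^2)$. The expansion of $S_i^+$ is the same, except that its brace is $O_m(p^{-1/2})$.

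In $G(\theta^\circ)$ and $d(\theta^\circ)$, the linear terms are averages of $\kappa_{i0}u_i^T$ or of $b_{j0}v_j^T$. They are $O_m\{(np)^{-1/2}\}$ by (S1). The quadratic terms are $O_m(\delta^2)$. ∎

### S.4. Proofs of Proposition 3 and Theorems 1–3

Uniqueness in Proposition 3 is contained in Lemma 3. For the rest, let $(\theta,t)$ be either $(\theta_0,\delta)$ or, under (C7), $(\theta^\circ,\delta^2)$. The $O_m$ bounds below hold on an event of probability tending to one.

*Step 1: The first-step estimator.* In both cases $S_i$, $T_j$, $G$, and $d$ are $O_m(t)$ at $\theta$. By Lemma 2, so is every block of $\theta^*-\theta$. It follows that
$$d(\theta^*)\le d(\theta)+C\operatorname{rms}_i(h_i^*-h_i)+C\operatorname{rms}_j(\gamma_j^*-\gamma_j)=O_m(t).$$
Lemma 3 now gives $\bar\theta=g\theta^*$ with $\|g-I\|=O_m(t)$, and hence
$$\bar h_i-h_i=O_m(t),\qquad\bar\gamma_j-\gamma_j=O_m(t). \tag{S7}$$
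Under (C7), the choice $\theta=\theta^\circ$ shows that both $h_i^*-h_{i0}$ and $\bar h_i-h_{i0}$ are $O_m(p^{-1/2}+n^{-1})$.

*Step 2: Uniformity in $j$.* Assume (C7). Inequality (S5) at $\theta_0$, with (S6) and Step 1, gives
$$\max_j\|\gamma_j^*-\gamma_{j0}\|\le O_p(\xi+\delta)+O_p(p^{-1/2}+n^{-1})\max_j\bar e_{\cdot j}.$$
By (S6), $n^{-1}\max_j\bar e_{\cdot j}=O_p(\xi)$. By (S1), $\bar e_{\cdot j}^2\le C+O_m(n^{-1/2})$, so $\max_j\bar e_{\cdot j}^2\le C+O_p\{(p/n)^{1/2}\}$. Thus $p^{-1/2}\max_j\bar e_{\cdot j}=O_p(\delta)$. Since $\|g-I\|=O_p(\delta^2)$ and $\delta\le p^{-1/2}+\xi$,
$$\max_j\|\gamma_j^*-\gamma_{j0}\|+\max_j\|\bar\gamma_j-\gamma_{j0}\|=O_p(p^{-1/2}+\xi). \tag{S8}$$

*Step 3: Existence.* Assume (C7), and fix $0<\beta<\min\{1/(2\tau),(1-\alpha)/2\}$. By Steps 1 and 2, both $\theta^*$ and $\bar\theta$ lie in $\mathcal N(n^{-\beta})$ with probability tending to one. As $n^{-\beta}=o(\rho)$, the point $\theta^*$ is interior to $\mathcal N$, and $\bar\theta$ is a root by Lemma 3. The exponent $\beta$ does not depend on $\epsilon$, so a local root exists. This completes the proof of Proposition 3.

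*Step 4: The second-step estimator.* By Lemma 3, a local root $\tilde\theta$ lies in $\mathcal N$ and equals $\bar\theta$ with probability tending to one. On that event, $\hat\gamma_j=\bar\gamma_j$ and $A_i^+(\bar\theta)\succeq A_i(\bar\theta)\succeq cI$. By (S2) and (S7),
$$\|S_i^+(\bar\theta)-S_i^+(\theta)\|\le CL_i\|\bar h_i-h_i\|+(\bar e_{i\cdot}+CL_i^2)\operatorname{rms}_j(\bar\gamma_j-\gamma_j)=O_m(t).$$
So (3) gives
$$\|\hat h_i-h_i\|\le C\|S_i^+(\theta)\|+O_m(t),\qquad\hat\gamma_j-\gamma_j=O_m(t). \tag{S9}$$

With $(\theta,t)=(\theta_0,\delta)$, these are the pointwise bounds of Theorems 1 and 2. The uniform bound of Theorem 2 is (S8).

With $(\theta,t)=(\theta^\circ,\delta^2)$, (S9) and Lemma 4 give $\hat h_i-h_{i0}=O_m(p^{-1/2}+n^{-1})$. Taking the maximum over $i$ proves the first uniform bound of Theorem 1. The choice $k=2\tau$ gives the second, because $n^{1/\tau-2}\le n^{-1}$.

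The same choice of $\theta$ gives $\hat\gamma_j-\gamma_{j0}=v_j+O_m(\delta^2)$, which is the expansion in Theorem 3. If $\sqrt n/p\to0$, the remainder is $o_p(n^{-1/2})$. Given $H_0$, the vector $\sqrt n\,T_j(\theta_0)$ is a sum of independent centered terms with covariance $D_j(\theta_0)\succeq cI$, and the sum of their fourth moments is $O_p(n^{-1})$. Lyapunov's central limit theorem completes the proof. ∎

### S.5. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The scores $S_i$, and the $T_j$ with $j\le p_1$, do not involve any $\gamma_l$ with $l>p_1$. So the Jacobian is block triangular. Its leading block is $\Sigma\nabla^2\ell_1$, with $\Sigma$ positive diagonal, and this is similar to the symmetric matrix $\Sigma^{1/2}\nabla^2\ell_1\Sigma^{1/2}$. For $s\ne0$, the function $\ell_1$ is constant along the line $h_i\mapsto h_i+ts$, $\mu_j\mapsto\mu_j-tb_j^Ts$. Hence $\nabla^2\ell_1$ is not negative definite, and the Jacobian has a nonnegative eigenvalue. ∎

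*Proof of Proposition 2.* For bounded factors, and for normal or binomial variables, a constant $L_i$ suffices. For Poisson variables with $r_1>1$, take $\zeta_n=1$ and $L_i=2\exp\{(M+1)\|\kappa_{i0}\|\}$.

For Poisson variables with general $r_1$, take $\sigma=2/r_1$. By (C2), $\zeta_n\max_i\|\kappa_{i0}\|\le1$ with probability tending to one. So $L_i=2\max_j\exp(\eta_{ij0}+1)$, with the maximum over the Poisson variables, is an envelope. Each $\exp(\eta_{ij0})=\mathrm E(e_{ij}^2\mid H_0)$ has bounded moments by (C3.2). For each integer $l\ge1$, choose a $1/l$-net of the corresponding $\gamma_{j0}$, consisting of at most $Cl^{q+1}$ of them. When $l-1<\|\kappa_{i0}\|\le l$, restricting the maximum to this net changes $L_i$ by a bounded factor. By the Cauchy–Schwarz inequality and (C2),
$$\mathrm EL_i^k\le C_k\sum_{l\ge1}l^{q+1}P(\|\kappa_{i0}\|>l-1)^{1/2}\le C_k'.$$
For mixed types, add the envelopes. ∎
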